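# Branched Clipping: Lower Bounds for Robust Training on Gaussian Data that Are Optimal if Hidden Mixtures Are Hard to Detect

Claude

*Autonomous unpublished manuscript*

**Abstract**

The relaxed clipping method of Yu et al. computes a lower bound on a non-convex robust training objective, and so certifies how far a predictor is from optimal. We determine how much this bound can be improved in a standard random model: inputs are Gaussian, responses depend on one projection through an arbitrary noisy channel, and the dimension and regularization constant are proportional to the sample size. For every convex loss with a Lipschitz clipped version, we identify a threshold $V$ given by a dimension-free variational formula. A constant number of calls to the relaxation certifies $V-\epsilon$. Conversely, for efficiently samplable channels, a polynomial time method that certified $V+\epsilon$ would detect a hidden Gaussian mixture with matched mean and variance from nearly linearly many samples, which is conjectured to be hard. Examples show that $V$ can exceed the original bound by any constant factor, and can fall short of the true optimum by any constant factor.

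## 1 Introduction

Truncating a convex loss limits the influence of any one example, but makes training non-convex and, in the worst case, NP-hard [21]. Local search still returns a predictor, though it gives no evidence about whether a better one exists. Yu, Yang, Xu, White and Schuurmans [22], extending a construction for the hinge loss [20], addressed this with a convex relaxation that applies to any clipped convex loss. Its value is a lower bound on the optimum, so it provides a computable optimality gap. They observed small gaps experimentally and asked for tighter guarantees on approximation quality.

Several other relaxations have appeared since. They include conic formulations of trimmed least squares [12], rank-one convexifications for classification [10], and moment relaxations of truncated least squares [8]. These developments leave a basic question open. When a gap remains on typical data, is it a weakness of the chosen relaxation, or would every efficient method leave it too? Sharp conditional answers are known for constrained principal component problems, where an eigenvalue bound cannot be improved [3, 4]. There is also evidence that certifying spread properties of a regression design is hard [9]. We know of no sharp answer for a robust training objective.

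In this paper we give one for Gaussian inputs in the proportional regime. Our starting point is that the relaxation of [22] replaces the predictor by a random predictor, and remembers only the mean and variance of each prediction. The variance comes from two sources. Variance concentrated in a few directions can be removed by branching on those directions. Variance spread over many directions leaves room to hide an actual predictor with the relaxed objective value. This gives matching bounds at a threshold $V$. The algorithmic half (Theorem 1) needs no complexity assumption. The other half (Theorem 2) is a reduction, and under a hardness assumption it applies to all polynomial time methods.

The scope of these results should be kept in mind. They concern what can be *certified* about the training objective. A good predictor may be easy to find even when its quality is hard to certify, and we make no claim about estimation error. Our model allows arbitrary corruption by the response channel, but it does not include leverage points.

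## 2 Background

Let $X$ be an $n\times m$ input matrix with rows $\mathbf x_i^\top$, and let the targets $y_i$ lie in a closed set $\mathcal Y\subseteq\mathbb R$. The loss $\ell(y,u)$ is finite, nonnegative, convex in $u$ and efficiently computable. We assume throughout that the clipped loss $\ell_c=\min(1,\ell)$ is $b$-Lipschitz in each argument. This holds for every such function of the residual $y-u$, or of the margin $yu$ with $y=\pm1$. With regularization constant $\gamma=\lambda n$, $\lambda>0$, the normalized training problem is

$$F^*=\min_{\theta}F(\theta),\qquad F(\theta)=\frac\lambda2\|\theta\|^2+\frac1n\sum_{i=1}^n\ell_c(y_i,\mathbf x_i^\top\theta).\tag{1}$$

Since $F(0)\le1$, minimizers have norm at most $R=\sqrt{2/\lambda}$. Unmarked matrix norms are operator norms, $P_U$ is the projection onto $U$, and $\Delta(\mathbf w)$ is the diagonal matrix formed from $\mathbf w$.

**Certifiers:** A *certifier* is a possibly randomized algorithm whose output satisfies $B(X,\mathbf y)\le F^*$ on every input and every run. We count real arithmetic operations, treating Gaussian sampling and eigendecomposition as exact.

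**Relaxed Clipping:** Let $\ell^*$ be the conjugate of $\ell$ in its second argument. Written in terms of Gram vectors, the lower bound of [22, Eq. (13)] is $nL$, where

$$nL=\min_{\mathbf v_0,\dots,\mathbf v_n}\ \sup_{\alpha}\ \sum_i\big[1-\rho_i-\rho_i\ell^*(y_i,\alpha_i)\big]-\frac1{2\gamma}\Big\|\sum_i\alpha_i\mathbf x_i\mathbf u_i^\top\Big\|_F^2 .\tag{2}$$

Here the $\mathbf v_i$ are unit vectors of any dimension, $\mathbf u_i=(\mathbf v_0+\mathbf v_i)/2$, $\rho_i=\|\mathbf u_i\|^2$, and $\alpha_i$ ranges over the domain of $\ell^*(y_i,\cdot)$.

**Gaussian Model:** Fix $\lambda,\kappa>0$ and let $m=\lceil\kappa n\rceil$. Examples are independent, with $\mathbf x_i\sim\mathcal N(0,I_m)$ and $y_i$ drawn from a fixed channel given $\mathbf x_i^\top\theta_0$, where $\|\theta_0\|=1$. We write $(G_0,Y)$ for a pair distributed as $(\mathbf x_i^\top\theta_0,y_i)$. If inputs are rescaled to have norm near one, this regime corresponds to a fixed regularization constant. We take $\theta_0$ to be the first coordinate vector. Our algorithm does not use this knowledge, and our hardness result allows it. "With high probability" (whp) means with probability tending to one as $n\to\infty$.

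## 3 A Two-Moment Reformulation

For $\sigma\ge0$, define the smallest clipped loss compatible with a given mean and variance:

$$\psi(y,\mu,\sigma)=\inf\big\{\mathbb E\,\ell_c(y,\hat Y):\ \mathbb E\hat Y=\mu,\ \operatorname{Var}\hat Y\le\sigma^2\big\}.\tag{3}$$

This is a moment problem of a classical kind [6]. For $0<p<1$, let $\xi_p$ equal $\sqrt{(1-p)/p}$ with probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. It has mean zero and variance one.

**Lemma 1** *The function $\psi$ takes values in $[0,1]$, is nonincreasing in $\sigma$, is $b$-Lipschitz in each argument, and is convex as a function of $(\mu,\mu^2+\sigma^2)$. Moreover,*

$$\psi(y,\mu,\sigma)=\inf_{0<p<1}\mathbb E\,\ell_c(y,\mu+\sigma\xi_p)=\inf_{\substack{0\le\rho\le1\\ z^2\le\sigma^2\rho(1-\rho)}}\rho\,\ell(y,\mu+z/\rho)+1-\rho,\tag{4}$$

*where the last expression is read as $1$ at $\rho=0$.*

(All proofs are in the supplement.) For $\Sigma\succeq0$ put

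$$\Phi(\theta,\Sigma)=\frac\lambda2\big(\|\theta\|^2+\operatorname{tr}\Sigma\big)+\frac1n\sum_i\psi\Big(y_i,\ \mathbf x_i^\top\theta,\ \sqrt{\mathbf x_i^\top\Sigma\mathbf x_i}\Big).\tag{5}$$

**Proposition 1** *For any data, $L=\min_{\theta,\,\Sigma\succeq0}\Phi(\theta,\Sigma)$.*

The function $\Phi$ is convex in the moments $(\theta,\Sigma+\theta\theta^\top)$, so it can be minimized to any fixed accuracy in polynomial time [14]. Since $\Phi(\theta,0)=F(\theta)$, the quantities

$$L_\tau=\min\{\Phi(\theta,\Sigma):0\preceq\Sigma\preceq\tau I\}\tag{6}$$

interpolate between $L_0=F^*$ and $L_\infty=L$.

**The Threshold:** Let $G\sim\mathcal N(0,1)$ be independent of $(G_0,Y)$. Define

$$\begin{aligned}V=\inf\ \ &\frac\lambda2(a^2+s^2+t^2)+\mathbb E\,\psi(Y,\mu,\sigma)\\ \text{subject to}\ \ &\mathbb E(\mu-aG_0-sG)^2\le\kappa s^2,\qquad \mathbb E(\sigma-t)^2\le\kappa t^2 .\end{aligned}\tag{7}$$

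The infimum is over numbers $a\in\mathbb R$ and $s,t\ge0$, and random variables $\mu\in\mathbb R$ and $\sigma\ge0$ jointly distributed with $(G_0,Y,G)$. Informally, $a$ is the component of $\theta$ along $\theta_0$, $s$ is the norm of the rest, and $t^2=\operatorname{tr}\Sigma$. The two constraints limit how far the means and standard deviations of the predictions can adapt to the sample.

## 4 A Branched Relaxation

The constraint in (6) is not convex in the moments. We nevertheless show how to certify essentially $L_\tau$ for any fixed $\tau>0$. The procedure is in the spirit of subspace enumeration and conditioning for semidefinite programs [2, 5].

**Subproblems:** For a subspace $U\subseteq\mathbb R^m$ and $\mathbf c\in U$, let

$$L(U,\mathbf c)=\min\{\Phi(\theta,\Sigma):\ \theta\in\mathbf c+U^\perp,\ \Sigma\succeq0,\ \Sigma P_U=0\}.\tag{8}$$

Up to the constant $\frac\lambda2\|\mathbf c\|^2$, this is relaxed clipping with projected inputs and shifted losses. Put $N=\Sigma+(\theta-\mathbf c)(\theta-\mathbf c)^\top$. Comparison with $(\mathbf c,0)$ shows that minimizers satisfy $\operatorname{tr}N\le R^2$, so we impose this constraint as well.

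**Branching Procedure:** Let $k=\lceil R^2/\tau\rceil$ and start from the node $(\{0\},0)$.

1. At node $(U,\mathbf c)$, solve (8) to accuracy $\tau$.
2. Let $E\subseteq U^\perp$ be the span of the eigenvectors of $N$ with eigenvalue above $\tau$. Then $\dim E\le k$.
3. Create a child $(U\oplus E,\mathbf c+\mathbf e)$ for each $\mathbf e\in E$ such that $\|\mathbf c+\mathbf e\|\le R$ and the coordinates of $\mathbf e$ in the eigenbasis are multiples of $\tau k^{-3/2}$.

Stop at depth $k^2$. Output the smallest value computed at a leaf, minus $\tau(1+b\|X\|/\sqrt n)$, and call this $B_\tau$. The number of nodes can be very large, but it is bounded in terms of $\lambda$ and $\tau$ alone.

**Proposition 2** *For any data, $\;L_{6\tau}-\tau(2+b\|X\|/\sqrt n)\le B_\tau\le F^*$.*

**Theorem 1** *In the Gaussian model, for every $\epsilon>0$ and all sufficiently small fixed $\tau>0$, whp $L_\tau\ge V-\epsilon$ and $B_\tau\ge V-\epsilon$.*

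The proof shows that all covariances of small operator norm approximately obey the second constraint of (7), even if they are chosen after seeing the data. The first constraint comes from Gordon's inequality. One consequence is that the original relaxation already reaches $V-o(1)$ whenever its optimal covariance has vanishing operator norm.

## 5 Bounding All Efficient Certifiers

We first note, without any complexity assumption, that far deeper branching does not help.

**Proposition 3** *In the Gaussian model, for every $\epsilon>0$, whp there is a $\theta$ such that $L(U,P_U\theta)\le V+\epsilon$ for all subspaces $U$ of dimension at most $n/\log^2n$. In particular, $L\le V+\epsilon$.*

To rule out all other methods, we reduce from a detection problem.

**Hidden Mixtures:** Fix $\eta,p_1,\dots,p_T\in(0,1)$. Let $\nu_l$ be the law of $\sqrt{1-\eta^2}\,\xi_{p_l}$ plus independent $\mathcal N(0,\eta^2)$ noise. This is a mixture of two Gaussians with overall mean zero and variance one. The input consists of matrices $Z^{(1)},\dots,Z^{(T)}$ of size $n\times r$, where $r=\lceil n/\log n\rceil$.

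- Under the *null* law, all entries are independent standard Gaussians.
- Under the *planted* law, a unit vector $\mathbf v\in\mathbb R^r$ is drawn uniformly. Given $\mathbf v$, all rows are independent. Each row of $Z^{(l)}$ has law $\nu_l$ along $\mathbf v$, and is independently standard Gaussian on $\mathbf v^\perp$.

**Assumption 1** *For all fixed $\eta,p_1,\dots,p_T$, every randomized polynomial time test accepts the null and planted laws with probabilities that differ by $o(1)$.*

This follows from a standard conjecture about single-index models. The density $\varrho_l$ of $\nu_l$ relative to $\mathcal N(0,1)$ is bounded. Hence, for a small constant $c$, we can give a Gaussian vector $\mathbf z$ the label $l$ with probability $c\varrho_l(\mathbf v^\top\mathbf z)$, and the label $0$ otherwise. Sorting $O(r\log r)$ such examples by label produces our input. Given any label, $\mathbf v^\top\mathbf z$ has mean zero and variance one, so the model has generative exponent at least three. For such models, Damian et al. [11] prove statistical query and low-degree lower bounds up to about $r^{3/2}$ samples. These bounds are only evidence, since low-degree predictions have exceptions [15, 23]. We keep $\eta>0$ fixed to stay outside the essentially noiseless setting of the lattice attack in [23].

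**Theorem 2** *Consider the Gaussian model with an efficiently samplable channel. For every $\epsilon>0$ there are $\eta,p_1,\dots,p_T$ with the following property. Any certifier $B$ yields a test, using one call to $B$ and polynomial additional time, that accepts the planted law with probability $o(1)$ and the null law with probability at least $\Pr(B>V+\epsilon)-o(1)$.*

*Consequently, under Assumption 1, every polynomial time certifier satisfies $B\le V+\epsilon$ whp.*

The reduction builds a data set around a near-optimal solution of (7). Under the null law, the data follow the Gaussian model exactly. Under the planted law, they admit a single predictor whose predictions approximately follow the two-point laws in (4), so $F^*\le V+\epsilon$. The means and variances are produced by a version of the two-stage message passing construction of Montanari and Zhou [17], who study which projections can be efficiently *found*. We add two steps. First, any part of $\mu$ that the construction cannot reach can be converted into variance without violating (7). Second, the hidden direction turns that variance into the required non-Gaussian predictions.

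## 6 Examples

Either gap, from $L$ to $V$ or from $V$ to $F^*$, can be the dominant one.

**Proposition 4** *The following hold in the Gaussian model.*

*(a) Let $\ell=(y-u)^2$, $z>0$ and $p_0=\Pr(|G_0|>z)$. Let $Y=\pm2$ with an independent fair sign when $|G_0|>z$, and let $Y=0$ otherwise. If $\lambda=8p_0$ and $\kappa\le p_0$, then $V\ge p_0/2$, while whp $L\le9p_0/z$ and $F^*\le p_0+o(1)$.*

*(b) Let $\ell$ be the hinge loss, $\lambda\le1/2$ and $\kappa\le1$. For any binary channel with Bayes error $e_0$, we have $V\le\sqrt{2\lambda}-\lambda/2$, while whp $F^*\ge e_0-C\sqrt\kappa$ for an absolute constant $C$. If the labels are independent of the inputs, then whp also $L\ge\sqrt{2\lambda}-\lambda/2-10\sqrt\kappa$.*

**Regression:** In (a), outliers occur at extreme values of one feature, and the relaxation fits them cheaply by placing variance in that direction. Branching improves the bound by a factor of order $z$, and comes within a factor of about two of the optimum.

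**Classification:** In (b), take any positive noise rate and small $\lambda$ and $\kappa$. Under Assumption 1, no efficient method certifies more than an $O(\sqrt\lambda/e_0)$ fraction of the optimum. With uninformative labels, the original relaxation is already within $10\sqrt\kappa$ of the best efficient bound, however large its gap.

## 7 Conclusion

On Gaussian data in the proportional regime, relaxed clipping with bounded branching certifies the value (7) to any fixed accuracy. Under Assumption 1, no polynomial time method does better, including any fixed level of a moment hierarchy. The branching tree analyzed here is too large for practical use, and it would be useful to know when a few directions suffice. Extensions to non-Gaussian inputs and to kernels also remain open.

---

# Supplementary Material

## Proof Details

We use the following standard facts.

**(F1)** A $c$-Lipschitz function of a standard Gaussian vector has variance at most $c^2$, and exceeds its mean by $x$ with probability at most $e^{-x^2/2c^2}$ [7]. A standard Gaussian $n\times m$ matrix has expected norm at most $\sqrt n+\sqrt m$ [19]. In particular, $\|X\|\le(2+\sqrt\kappa)\sqrt n$ whp.

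**(F2)** (Sudakov–Fernique [1, §2.2]) If two separable Gaussian processes have equal means, and the increments of the first have no larger variances, then the first has no larger expected supremum.

**(F3)** (Gordon [13, 18]) Let $\Gamma,\mathbf g,\mathbf h$ be independent and standard Gaussian. Let $z$ and $\mathbf u$ range over compact sets, and let $\mathbf w=\mathbf w(z)$ and $\varphi=\varphi(z,\mathbf u)$ be continuous. Then

$$\Pr\Big(\min_z\max_{\mathbf u}\ \mathbf u^\top\Gamma\mathbf w+\varphi<c\Big)\le2\Pr\Big(\min_z\max_{\mathbf u}\ \|\mathbf w\|\mathbf g^\top\mathbf u+\|\mathbf u\|\mathbf h^\top\mathbf w+\varphi\le c\Big).$$

This is usually stated with $z=\mathbf w$. Extra minimization variables are harmless because Gordon's covariance conditions involve $z$ only through $\mathbf w$. No convexity is needed.

**(F4)** Suppose an $n\times k$ matrix $A$ has independent rows with second moment matrix $I$ and uniformly bounded sub-Gaussian norm. If $k=o(n)$, then $\|A^\top A/n-I\|\to0$ in probability [19, Theorem 5.39].

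**Proof of Lemma 1**

Write $\hat Y=\mu+\sigma\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le1$. The range and Lipschitz bounds follow, and monotonicity is immediate from (3). Convexity holds because the objective and the constraints $\mathbb E\hat Y=\mu$ and $\mathbb E\hat Y^2\le\mu^2+\sigma^2$ are linear in the law of $\hat Y$.

Call the two infima in (4) $\psi_1$ and $\psi_2$. Clearly $\psi\le\psi_1\le1$. Given a feasible $\hat Y$, let $\iota$ be the indicator of $\ell(y,\hat Y)<1$, and put $\rho=\mathbb E\iota$ and $z=\operatorname{Cov}(\hat Y,\iota)$. Then $z^2\le\sigma^2\rho(1-\rho)$. Jensen's inequality gives $\mathbb E\ell_c(y,\hat Y)\ge\rho\ell(y,\mu+z/\rho)+1-\rho$. Hence $\psi_2\le\psi$.

To show $\psi_1\le\psi_2$, fix a feasible $(\rho,z)$. We may assume that $\rho>0$ and that $u=\mu+z/\rho$ has $\ell(y,u)<1$, since otherwise the value is at least one. If $u\ne\mu$, there is $p\in[\rho,1)$ with $|u-\mu|=\sigma\sqrt{(1-p)/p}$. One of $\mu+\sigma\xi_p$ and $\mu+\sigma\xi_{1-p}$ then equals $u$ with probability $p$, so

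$$\psi_1\le p\,\ell(y,u)+1-p\le\rho\,\ell(y,u)+1-\rho .$$

If $u=\mu$, letting $p\to1$ gives $\psi_1\le\ell(y,\mu)$, which suffices. ∎

**Proof of Proposition 1**

Fix the vectors in (2), of dimension $q$. Since $\ell$ is finite and convex, Fenchel duality shows that the supremum over $\alpha$ equals

$$\min_{\Theta\in\mathbb R^{m\times q}}\ \frac\gamma2\|\Theta\|_F^2+\sum_i\Big[\rho_i\,\ell\big(y_i,\mathbf x_i^\top\Theta\mathbf u_i/\rho_i\big)+1-\rho_i\Big].$$

The possible $\mathbf u_i$ are exactly the vectors $\rho_i\mathbf v_0+\mathbf w_i$ with $\mathbf w_i\perp\mathbf v_0$ and $\|\mathbf w_i\|^2=\rho_i(1-\rho_i)$. Write $\Theta=\theta\mathbf v_0^\top+S$ with $S\mathbf v_0=0$, and let $\Sigma=SS^\top$. Then

$$\|\Theta\|_F^2=\|\theta\|^2+\operatorname{tr}\Sigma,\qquad \mathbf x_i^\top\Theta\mathbf u_i=\rho_i\mathbf x_i^\top\theta+z_i,$$

where $z_i=\mathbf x_i^\top S\mathbf w_i$ satisfies $z_i^2\le(\mathbf x_i^\top\Sigma\mathbf x_i)\rho_i(1-\rho_i)$. For $q\ge m+2$, every $\Sigma\succeq0$ arises, and every such $(\rho_i,z_i)$ can be chosen separately for each $i$. Now apply (4). ∎

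**Proof of Proposition 2**

Let $\theta^*$ minimize $F$. Descend the tree by rounding each new coordinate of $\theta^*$ toward zero. At the resulting leaf $(U,\mathbf c)$ we have $\dim U\le k^3$. The point $\tilde\theta=\mathbf c+P_{U^\perp}\theta^*$ therefore satisfies $\|\tilde\theta\|\le\|\theta^*\|$ and $\|\tilde\theta-\theta^*\|\le\tau$. Thus

$$L(U,\mathbf c)\le F(\tilde\theta)\le F^*+b\tau\|X\|/\sqrt n,$$

which gives $B_\tau\le F^*$.

For the other inequality, take any path from the root to a leaf, indexed by $j=0,\dots,k^2$. Let $\Phi_{\rm leaf}$ be the value computed at the leaf. The feasible sets in (8) are nested, so every computed solution on the path has $\Phi(\theta_j,\Sigma_j)\le\Phi_{\rm leaf}+\tau$.

The increments $\mathbf c_{j+1}-\mathbf c_j\in E_j$ are orthogonal, with total squared norm at most $R^2$. Hence some $j_0\in\{0,k,\dots,k^2-k\}$ has $\|\mathbf c_j-\mathbf c_{j_0}\|^2\le R^2/k\le\tau$ for all $j_0\le j<j_0+k$. Average the moments of these $k$ solutions, and let $(\bar\theta,\bar\Sigma)$ be the resulting mean and covariance. By convexity, $\Phi(\bar\theta,\bar\Sigma)\le\Phi_{\rm leaf}+\tau$. Since $N_j\preceq R^2P_{E_j}+\tau I$ and the $E_j$ are orthogonal,

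$$\bar\Sigma\preceq\frac1k\sum_j\big[\Sigma_j+(\theta_j-\mathbf c_{j_0})(\theta_j-\mathbf c_{j_0})^\top\big]\preceq\frac2k\sum_j(N_j+\tau I)\preceq6\tau I .$$

So $\Phi_{\rm leaf}\ge L_{6\tau}-\tau$ at every leaf. ∎

Theorem 1 requires uniform control of the standard deviations.

**Lemma 2** *For every $\epsilon>0$ there is $\tau>0$ such that whp the following holds. For all $0\preceq\Sigma\preceq\tau I$ with $t=\sqrt{\operatorname{tr}\Sigma}\le R$, the vector with entries $\sigma_i=\sqrt{\mathbf x_i^\top\Sigma\mathbf x_i}$ satisfies $\|(\boldsymbol\sigma-t\mathbf 1)_+\|\le t\sqrt m+\epsilon\sqrt n$.*

**Proof of Lemma 2**

Fix a unit vector $\beta\ge0$ and discard the indices with $\beta_i=0$. Define

$$1/w_i=1/\beta_i+\sqrt m,\qquad \Lambda=\|\beta\|_1+\sqrt m=\sum_i\beta_i^2/w_i,\qquad \Xi=\|\Delta(\mathbf w)^{1/2}X\|.$$

Then $\Xi^2=\max_{\|\mathbf v\|=1,\,\mathbf u}\,2\mathbf u^\top X\mathbf v-\sum_iu_i^2/w_i$. Replacing $\mathbf u^\top X\mathbf v$ by $\|\mathbf u\|\mathbf h^\top\mathbf v+\mathbf g^\top\mathbf u$ increases the variance of each of its increments by

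$$(\|\mathbf u\|-\|\mathbf u'\|)^2+2(\|\mathbf u\|\|\mathbf u'\|-\mathbf u^\top\mathbf u')(1-\mathbf v^\top\mathbf v')\ge0 .$$

By (F2),

$$\mathbb E\,\Xi^2\le\mathbb E\max_{\mathbf u}\Big[2\|\mathbf u\|\|\mathbf h\|-\sqrt m\|\mathbf u\|^2+2\mathbf g^\top\mathbf u-\sum_i\frac{u_i^2}{\beta_i}\Big]\le\mathbb E\Big[\frac{\|\mathbf h\|^2}{\sqrt m}+\sum_i\beta_ig_i^2\Big]=\Lambda .$$

By (F1), $\operatorname{Var}\Xi\le\max_iw_i\le m^{-1/2}$.

Let $\Psi_\beta=\max_\Sigma(\beta^\top\boldsymbol\sigma-t\Lambda)$, where $\Sigma$ ranges over the matrices in the statement. Cauchy–Schwarz gives $\beta^\top\boldsymbol\sigma\le\sqrt\Lambda\,(\sum_iw_i\sigma_i^2)^{1/2}\le t\sqrt\Lambda\,\Xi$. Therefore

$$\mathbb E\Psi_\beta\le R\sqrt\Lambda\ \mathbb E(\Xi-\sqrt\Lambda)_+\le R\big(1+\sqrt{n/m}\big)^{1/2}=O(1).$$

Also, $\Psi_\beta$ is $\sqrt\tau$-Lipschitz in $X$ for the Frobenius norm.

Take a $\delta$-net of the nonnegative unit vectors, of size at most $(3/\delta)^n$, where $\delta=\min\{1,\epsilon/(2R(3+\sqrt\kappa))\}$. For small enough $\tau$, (F1) and a union bound give $\Psi_\beta\le\epsilon\sqrt n/2$ on the whole net whp. That is,

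$$\beta^\top(\boldsymbol\sigma-t\mathbf 1)\le t\sqrt m+\epsilon\sqrt n/2$$

for all $\Sigma$ and all net points $\beta$. Since $\|\boldsymbol\sigma-t\mathbf 1\|\le R(\|X\|+\sqrt n)$, passing to an arbitrary unit $\beta\ge0$ costs at most another $\epsilon\sqrt n/2$ whp. Maximizing over $\beta$ proves the lemma. ∎

**Proof of Theorem 1**

For $\boldsymbol\mu\in\mathbb R^n$ define

$$f(\boldsymbol\mu)=\min\Big\{\frac\lambda2t^2+\frac1n\sum_i\psi(y_i,\mu_i,\sigma_i):\ 0\le t\le R,\ \boldsymbol\sigma\ge0,\ \|\boldsymbol\sigma-t\mathbf 1\|\le t\sqrt m\Big\}.$$

This function is $(b/\sqrt n)$-Lipschitz. A minimizer in (6) has $\|\theta\|^2+\operatorname{tr}\Sigma\le R^2$. Raise each of its $\sigma_i$ to at least $t=\sqrt{\operatorname{tr}\Sigma}$, which does not increase $\psi$. Then shrink $\boldsymbol\sigma-t\mathbf 1$ into the ball of radius $t\sqrt m$. By Lemma 2, for any $\epsilon'>0$ and all small $\tau$, whp

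$$L_\tau\ge\min_{\|\theta\|\le R}\Big[\frac\lambda2\|\theta\|^2+f(X\theta)\Big]-b\epsilon'.\tag{9}$$

Write $X=[\mathbf g_0,\Gamma]$ and $\theta=(a,\mathbf w)$. The matrix $\Gamma$ is independent of $(\mathbf g_0,\mathbf y)$. Whp the minimum in (9) is at least

$$\min_{\|\theta\|\le R,\ \|\boldsymbol\mu\|\le R(2+\sqrt\kappa)\sqrt n}\ \ \max_{\|\mathbf u\|\le b/\sqrt n}\ \frac\lambda2\|\theta\|^2+f(\boldsymbol\mu)+\mathbf u^\top(a\mathbf g_0+\Gamma\mathbf w-\boldsymbol\mu),$$

because $\boldsymbol\mu=X\theta$ is feasible. Apply (F3) conditionally on $(\mathbf g_0,\mathbf y)$. With $s=\|\mathbf w\|$, the maximum over $\mathbf u$ in the comparison problem contributes at least

$$\frac b{\sqrt n}\big(\|\boldsymbol\mu-a\mathbf g_0-s\mathbf g\|-s\|\mathbf h\|\big)_+ .$$

This is $b/\sqrt n$ times the distance from $\boldsymbol\mu$ to a ball. By the Lipschitz property of $f$, the comparison value is at least

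$$V_n=\min\Big\{\frac\lambda2(a^2+s^2)+f(\boldsymbol\mu):\ |a|\le R,\ 0\le s\le R,\ \|\boldsymbol\mu-a\mathbf g_0-s\mathbf g\|\le s\|\mathbf h\|\Big\}.$$

Realize $(g_{0i},y_i,g_i)$ and the entries of $\mathbf h$ as initial segments of infinite i.i.d. sequences. Almost surely, the empirical law of the triples converges weakly to that of $(G_0,Y,G)$, the second moments of the Gaussian coordinates converge, and $\|\mathbf h\|^2/n\to\kappa$.

On this event, take minimizers along a subsequence attaining $\liminf V_n$. Their $\mu_i$ and $\sigma_i$ have bounded empirical second moments. Along a further subsequence, $(a,s,t)$ converges and the empirical law of $(g_{0i},y_i,g_i,\mu_i,\sigma_i)$ converges weakly. The limit satisfies the constraints of (7) by lower semicontinuity. The objective converges because $\psi$ is bounded and continuous. Hence $\liminf V_n\ge V$ almost surely.

Together with (F3) and (9), this proves the claim for $L_\tau$. Proposition 2 then gives the claim for $B_\tau$. ∎

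Theorem 2 needs two further lemmas. The first puts a solution of (7) into a form that can be built one step at a time. A *step function* is a finite linear combination of indicators of boxes.

**Lemma 3** *For every $\epsilon>0$ there are $K\ge0$, numbers $a,s_1,\dots,s_K$ and $\bar t\ge0$, and mixture parameters $\eta,p_1,\dots,p_T$ with the following property. Let $\omega=(Y,G_0,\dots,G_K)$, where $G_1,\dots,G_K$ are independent standard Gaussians, independent of $(Y,G_0)$. There are*

- *step functions $A_j(Y,G_0,\dots,G_{j-1})$, $1\le j\le K$, that are orthonormal in $L^2$;*
- *a step function $D(\omega)$ with $\mathbb ED^2=1$;*
- *a step function $\pi(\omega)\in\{1,\dots,T\}$;*

*such that, with $\bar\mu=aG_0+\sum_js_j(G_j+\sqrt\kappa A_j)$ and $\xi\mid\omega\sim\nu_{\pi(\omega)}$,*

$$\frac\lambda2\big(a^2+\|\mathbf s\|^2+\bar t^2\big)+\mathbb E\,\ell_c\big(Y,\ \bar\mu+\bar t(1+\sqrt\kappa D)\xi\big)\le V+\epsilon .\tag{10}$$

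**Proof of Lemma 3**

Fix a small $\delta>0$ and a feasible $(a,s,t,\mu,\sigma)$ in (7) with value at most $V+\delta$. Put $\phi=\mu-aG_0-sG$. By adding an independent Brownian bridge, obtain a Brownian motion $W$ on $[0,s^2]$, independent of $(G_0,Y)$, with $W_{s^2}=sG$.

*The reachable part of the mean.* Set $q_0=0$ and $\phi_{-1}=0$. For $j\ge0$ define

$$\mathcal F_j=\sigma(Y,G_0,W_{q_1},\dots,W_{q_j}),\qquad\phi_j=\mathbb E[\phi\mid\mathcal F_j],\qquad q_{j+1}=\mathbb E\phi_j^2/\kappa .$$

The $\phi_j$, $j\ge0$, form a martingale, and $\mathbb E\phi^2\le\kappa s^2$. So the $q_j$ are nondecreasing and at most $s^2$. Let $K$ be the first index with $q_{K+1}-q_K\le\delta^2$. For $1\le j\le K$ put

$$s_j=\sqrt{q_j-q_{j-1}},\qquad G_j=\frac{W_{q_j}-W_{q_{j-1}}}{s_j},\qquad A_j=\frac{\phi_{j-1}-\phi_{j-2}}{\sqrt\kappa\,s_j}.$$

The $A_j$ are orthonormal, $A_j$ is $\mathcal F_{j-1}$-measurable, and $\bar\mu=aG_0+W_{q_K}+\phi_{K-1}$. The conditional mean

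$$\mu_K=\mathbb E[\mu\mid\mathcal F_K]=aG_0+W_{q_K}+\phi_K$$

satisfies $\mathbb E(\mu_K-\bar\mu)^2=\kappa(q_{K+1}-q_K)\le\kappa\delta^2$.

*Converting the remainder into variance.* Define $\bar\sigma,\bar t\ge0$ by

$$\bar\sigma^2=\mathbb E[(\mu-\mu_K)^2+\sigma^2\mid\mathcal F_K],\qquad\bar t^2=s^2-q_K+t^2=\mathbb E[(W_{s^2}-W_{q_K})^2+t^2\mid\mathcal F_K].$$

Since $\mu-\mu_K=(W_{s^2}-W_{q_K})+(\phi-\phi_K)$, the triangle inequality in conditional $L^2$ gives

$$\mathbb E(\bar\sigma-\bar t)^2\le\mathbb E(\phi-\phi_K)^2+\mathbb E(\sigma-t)^2\le\kappa(s^2-q_{K+1}+t^2)\le\kappa\bar t^2.\tag{11}$$

The penalty is unchanged, because $\|\mathbf s\|^2+\bar t^2=s^2+t^2$. By Lemma 1 and the conditional Jensen inequality,

$$\mathbb E\psi(Y,\bar\mu,\bar\sigma)\le\mathbb E\psi(Y,\mu_K,\bar\sigma)+b\sqrt\kappa\,\delta\le\mathbb E\psi(Y,\mu,\sigma)+b\sqrt\kappa\,\delta .$$

Add a nonnegative constant to $\bar\sigma$ until the two ends of (11) are equal. This does not increase $\psi$. Now $\bar\sigma=\bar t(1+\sqrt\kappa D)$ with $\mathbb ED^2=1$, where we take $D=1$ if $\bar t=0$.

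*Discretization.* The first infimum in (4) may be taken over rational $p$. By bounded convergence, there are a finite list $p_1,\dots,p_T$ and a measurable choice $\pi(\omega)$ that attain $\mathbb E\psi(Y,\bar\mu,\bar\sigma)$ within $\delta$. Replacing the law of $\xi_{p_l}$ by $\nu_l$ costs at most $2b\eta\,\mathbb E\bar\sigma$, which is below $\delta$ for small $\eta$.

Finally, approximate $A_j$ and $D$ in $L^2$, and $\pi$ in probability, by step functions of the same arguments. Normalize $D$, and apply Gram–Schmidt to $A_1,\dots,A_K$ in order, which preserves their permitted arguments. Since $\ell_c$ is bounded and Lipschitz, fine enough approximations cost at most $\delta$. The total excess over $V$ is at most $(4+b\sqrt\kappa)\delta$. ∎

The second lemma generates a Gaussian matrix around adaptively chosen directions. It is an adaptive Bartlett decomposition; see [16] for the same simulation principle.

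**Lemma 4** *Let $k<\min(n,d)$. Let $\mathbf g_1,\dots,\mathbf g_d\sim\mathcal N(0,I_n)$, let $\chi_j$ have the chi distribution with $d-j+1$ degrees of freedom, and let $O$ be a uniformly random $d\times d$ orthogonal matrix. Suppose these are independent of each other and of some side information $\mathcal I$. Let $\mathbf o_1,\dots,\mathbf o_k$ be orthonormal, with $\mathbf o_j$ a function of $(\mathcal I,\mathbf g_1,\dots,\mathbf g_{j-1})$, and put $P_j=I-\sum_{l\le j}\mathbf o_l\mathbf o_l^\top$. Let $H$ have columns $\chi_j\mathbf o_j+P_j\mathbf g_j$ for $j\le k$, and $P_k\mathbf g_j$ for $j>k$. Then $HO$ is a standard Gaussian matrix independent of $\mathcal I$.*

**Proof of Lemma 4**

Let $H^{(j)}$ be defined like $H$, with $j$ in place of $k$. Then $H^{(0)}$ is standard Gaussian. Condition on $\mathcal I$ and on $\mathbf g_l,\chi_l$ for $l<j$. The first $j-1$ columns of $H^{(j-1)}$ and $H^{(j)}$ are then fixed and equal.

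With $\Gamma=[\mathbf g_j,\dots,\mathbf g_d]$, the remaining block of $H^{(j-1)}$ is $\mathbf o_j(\Gamma^\top\mathbf o_j)^\top+P_j\Gamma$, and these two terms are independent. Multiply this block on the right by an orthogonal matrix, depending only on $\Gamma^\top\mathbf o_j$, that turns this vector onto the positive first axis. The second term keeps its law and stays independent of the first. The result is therefore distributed as the remaining block of $H^{(j)}$.

The independent matrix $O$ absorbs the rotation. Hence $H^{(j-1)}O$ and $H^{(j)}O$ have the same law given $\mathcal I$, and the lemma follows by induction. ∎

**Proof of Theorem 2**

Apply Lemma 3 with $\epsilon/3$. Then choose constants $\delta>0$ and $J\in\mathbb N$ so that

$$b\Big(\delta\|\mathbf s\|+\delta\bar t+2\bar t\,\|D\|_\infty\sqrt{\kappa/J}\Big)\le\epsilon/3 .\tag{12}$$

*The test.* Given $Z^{(1)},\dots,Z^{(T)}$, proceed as follows.

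1. Sample independent copies $\omega_i=(y_i,g_{0i},\dots,g_{Ki})$ of $\omega$. Form the vectors $\mathbf g_j$ and $\mathbf a_j=(A_j(\omega_i))_i$, and the diagonal matrix $\Delta$ with entries $D(\omega_i)$. Let row $i$ of $Z$ be row $i$ of $Z^{(\pi(\omega_i))}$.

2. Sample standard Gaussian $n\times r$ matrices $\Gamma_0,\Gamma'_1,\dots,\Gamma'_J$. For $1\le j\le J$ put $\Gamma_j=\Gamma'_j-\frac1J\sum_l\Gamma'_l+Z/\sqrt J$. Thus $\sum_{j=1}^J\Gamma_j=\sqrt J\,Z$.

3. Form two matrices with $k=K+Jr=o(n)$ columns:
$$\mathsf G=[\mathbf g_1,\dots,\mathbf g_K,\Gamma_1,\dots,\Gamma_J],\qquad\mathsf A=[\mathbf a_1,\dots,\mathbf a_K,\Delta\Gamma_0,\dots,\Delta\Gamma_{J-1}].$$
Orthonormalize the $K+J$ displayed blocks of $\mathsf A$ in order. That is, project each block off the earlier ones, and replace the result $M$ by $M(M^\top M)^{-1/2}$. If $M$ is rank deficient, choose new orthonormal columns by any fixed rule. Call the outcome $Q=[\mathbf o_1,\dots,\mathbf o_k]$.

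4. Build $H$ and $O$ as in Lemma 4 with $d=m-1$, using the columns of $\mathsf G$ as the first $k$ Gaussian vectors. Set $X=[\mathbf g_0,HO]$.

5. Let $H_k$ be the first $k$ columns of $H$. Accept if and only if $B(X,\mathbf y)>V+\epsilon$ and
$$\|H_k-\mathsf G-\sqrt\kappa\,\mathsf A\|\le\delta\sqrt n .\tag{13}$$

*Under the null law.* The matrices $\Gamma_0,\dots,\Gamma_J$ are independent and standard Gaussian, and are independent of the $\omega_i$. Each block of $Q$ depends only on $\mathcal I=(\mathbf y,\mathbf g_0,\Gamma_0)$ and on strictly earlier blocks of $\mathsf G$. By Lemma 4, $(X,\mathbf y)$ follows the Gaussian model exactly.

It remains to show that (13) holds whp. The rows of $\mathsf A$ are independent with second moment matrix $I$. They are uniformly sub-Gaussian because the $A_j$ and $D$ are bounded. By (F4), $\|\mathsf A^\top\mathsf A/n-I\|=o(1)$ in probability. Each of the finitely many projections and normalizations in step 3 therefore changes a block of $\mathsf A/\sqrt n$ by $o(1)$. Hence $\|Q-\mathsf A/\sqrt n\|=o(1)$.

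By construction,

$$H_k=\mathsf G+Q\,\Delta(\boldsymbol\chi)-Q\Upsilon,$$

where $\Upsilon$ is the upper triangular part of $Q^\top\mathsf G$, including the diagonal. Revealing the columns of $\mathsf G$ in order shows that these triangular entries are independent standard Gaussians. By Jensen's inequality and (F1), $\mathbb E\|\Upsilon\|\le2\sqrt k=o(\sqrt n)$. Also, $\max_{j\le k}|\chi_j-\sqrt{\kappa n}|=o(\sqrt n)$ in probability, by Gaussian concentration. So (13) holds whp, and the test accepts with probability at least $\Pr(B>V+\epsilon)-o(1)$.

*A consequence of (13).* Define $\bar\theta\in\mathbb R^m$ and an isometry $\Pi:\mathbb R^r\to\mathbb R^m$ by

$$\bar\theta=\big(a,\ O^\top(\mathbf s,0,\dots,0)\big),\qquad\Pi\mathbf z=\big(0,\ O^\top(\mathbf 0_K,\mathbf z,\dots,\mathbf z,0,\dots,0)\big)/\sqrt J,$$

with $J$ copies of $\mathbf z$. The range of $\Pi$ is orthogonal to $\bar\theta$. Let $\bar{\boldsymbol\mu}=(\bar\mu(\omega_i))_i$. Under either law, (13) implies

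$$\|X\bar\theta-\bar{\boldsymbol\mu}\|\le\delta\|\mathbf s\|\sqrt n,\qquad\Big\|X\Pi-(I+\sqrt\kappa\Delta)Z-\sqrt{\kappa/J}\,\Delta(\Gamma_0-\Gamma_J)\Big\|\le\delta\sqrt n .\tag{14}$$

*Under the planted law.* Put $\boldsymbol\xi=Z\mathbf v$. The pairs $(\omega_i,\xi_i)$ are i.i.d. with the law in Lemma 3. The entries of $(\Gamma_0-\Gamma_J)\mathbf v$ are i.i.d. with second moment two, so this vector has norm at most $2\sqrt n$ whp.

Consider $\theta=\bar\theta+\bar t\,\Pi\mathbf v$, whose squared norm is $a^2+\|\mathbf s\|^2+\bar t^2$. Outside an event of probability $o(1)$, if (13) holds then (12) and (14) give

$$F(\theta)\le\frac\lambda2\big(a^2+\|\mathbf s\|^2+\bar t^2\big)+\frac1n\sum_i\ell_c\Big(y_i,\ \bar\mu(\omega_i)+\bar t\big(1+\sqrt\kappa D(\omega_i)\big)\xi_i\Big)+\frac\epsilon3 .$$

By (10) and the law of large numbers, the right side is at most $V+\epsilon$ whp. Since $B\le F^*\le F(\theta)$ always, the test accepts with probability $o(1)$. ∎

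**Proof of Proposition 3**

Generate the Gaussian model by the preceding construction under the null law. Efficient sampling is not needed here. We show that $\theta=\bar\theta$ works.

Given $U$, let $S_0=\bar t\,\Pi/\sqrt r$, $S=P_{U^\perp}S_0$ and $\Sigma=SS^\top$. The pair $(\bar\theta,\Sigma)$ is feasible for $L(U,P_U\bar\theta)$, and $\operatorname{tr}\Sigma\le\bar t^2$. Uniformly in $U$,

$$\|S-S_0\|_F^2\le\bar t^2\dim U/r=o(1).$$

The standard deviations $\sigma_i$ are the row norms of $XS$. Whp (14) holds and $\|\Gamma_0-\Gamma_J\|\le2\sqrt n$. A matrix with $r$ columns has Frobenius norm at most $\sqrt r$ times its operator norm, so

$$\Big\|XS-\bar t(I+\sqrt\kappa\Delta)Z/\sqrt r\Big\|_F\le\Big(\delta\bar t+2\bar t\|D\|_\infty\sqrt{\kappa/J}+o(1)\Big)\sqrt n .$$

Whp all rows of $Z/\sqrt r$ have norm $1+o(1)$. By (12), (14), Lemma 1 and the law of large numbers,

$$\Phi(\bar\theta,\Sigma)\le\frac\lambda2\big(a^2+\|\mathbf s\|^2+\bar t^2\big)+\mathbb E\,\psi\big(Y,\bar\mu,\bar t\,|1+\sqrt\kappa D|\big)+\frac\epsilon3+o(1).$$

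Each $\nu_l$ has mean zero and variance one. By (3) and (10), the right side is therefore at most $V+2\epsilon/3+o(1)$. ∎

**Proof of Proposition 4**

Both losses satisfy $\ell(y,y)=0$. For $y\ne0$ and $\sigma>0$, the mean zero law on $\{y,-\sigma^2/y\}$ has variance $\sigma^2$. Hence

$$\psi(y,0,\sigma)\le y^2/(y^2+\sigma^2).\tag{15}$$

(a) Whp $F^*\le F(0)=p_0+o(1)$. Take $\theta=0$ and $\Sigma=\theta_0\theta_0^\top/z$. Examples with $y_i=0$ contribute nothing to $\Phi$, and the others have $\sigma_i^2>z$. By (15), whp $L\le4p_0/z+4p_0/z+o(1)$.

For the lower bound, fix a feasible point of (7). The event $\mathcal E=\{|G_0|>z,\ aG_0Y\le0\}$ is independent of $G$ and has probability between $p_0/2$ and $p_0$. On $\mathcal E$ we have $|Y-aG_0|\ge2$, so $\ell_c(Y,u)\ge1-(u-aG_0)^2$ for all $u$. Thus $\psi\ge1-(\mu-aG_0)^2-\sigma^2$ on $\mathcal E$. The constraints of (7) and the triangle inequality give

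$$\mathbb E\big[1_{\mathcal E}\big((\mu-aG_0)^2+\sigma^2\big)\big]\le(\sqrt{p_0}+\sqrt\kappa)^2(s^2+t^2)\le\frac\lambda2(s^2+t^2).$$

Hence $V\ge p_0/2$.

(b) Choose $t\ge1$ with $1+t^2=\sqrt{2/\lambda}$. Taking $a=s=\mu=0$ and $\sigma=t$ in (7), and using (15), gives

$$V\le\frac\lambda2t^2+\frac1{1+t^2}=\sqrt{2\lambda}-\frac\lambda2 .$$

The clipped hinge loss dominates the misclassification loss. By the Vapnik–Chervonenkis bound [7, Ch. 13], whp the empirical errors of all homogeneous halfspaces are within $C\sqrt\kappa$ of their population errors. Hence $F^*\ge e_0-C\sqrt\kappa$.

Finally, the concave parabola $z\mapsto1-\frac\lambda2(z+t^2)^2$ is at most one, and it vanishes at $z=1$ with slope in $[-1,0)$. It therefore lies below the clipped hinge loss, so

$$\psi(y,\mu,\sigma)\ge1-\frac\lambda2\big[(y\mu+t^2)^2+\sigma^2\big].$$

If $\mathbf y$ is independent of $X$, then whp $\|X\|^2/n\le1+3.5\sqrt\kappa$ and $\|X^\top\mathbf y\|/n\le1.5\sqrt\kappa$. At a minimizer of $\Phi$, put $\zeta=\|\theta\|^2+\operatorname{tr}\Sigma\le2/\lambda$. Using $2t^2\|\theta\|\le t^4+\zeta$ and $t^4\le2/\lambda$, we obtain

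$$L\ge\frac\lambda2\zeta+1-\frac\lambda2(1+5\sqrt\kappa)(\zeta+t^4)\ge1-\frac\lambda2t^4-10\sqrt\kappa=\sqrt{2\lambda}-\frac\lambda2-10\sqrt\kappa .\qquad∎$$
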